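# Low-Rank Concave Minimization Under DNNF Constraints: Which Vtrees Make the Width a Tractable Parameter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study costs that consist of a linear term plus a concave function of $r$ linear forms, minimized under a constraint compiled into a complete structured DNNF circuit of width $w$. We show that the problem can be solved in time $(g(w)^{\sigma}s)^{O(r)}$, where $s$ is the input length, $\sigma$ is the Strahler number of the vtree, and $g$ depends only on $w$. For every fixed $r$, it is therefore fixed-parameter tractable in $w$ on $n$-leaf vtrees with $\sigma=o(\log n)$, and in particular under OBDD constraints. Under the Exponential Time Hypothesis, this fails on every polynomial-time constructible sequence of vtrees with $\sigma=\Omega(\log n)$, even for SDD constraints and quadratic submodular costs with $r=1$. Under the same hypothesis, the exponent cannot be made $o(r)$. The main tool is a bound on multi-parameter shortest paths in layered graphs whose exponent does not depend on the width.

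## 1 INTRODUCTION

In many configuration problems, the feasible solutions are known long before the preferences of a user. The feasibility constraint can then be compiled offline into a circuit, and each user's cost function minimized online. Linear costs can be minimized in polynomial time under DNNF circuits [7]. Koriche, Le Berre, Lonca and Marquis [12] showed that quadratic submodular costs are NP-hard to minimize, even under OBDD constraints. They obtained fixed-parameter tractability by bounding the number of binary potentials, or the dissimilarity between the scopes of the potentials and the circuit.

These parameters measure which variables interact. Some simple costs make all variables interact. For example, suppose that the options of a configurable house consume $r$ materials, each sold with a volume discount. The price is a concave function of $r$ quantities, and each quantity may depend on every option. We say that such a cost has *rank* $r$.

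For low-rank costs, one cannot expect the circuit to match the scopes. What the compiler does control is the *vtree*, which prescribes how the circuit splits its variables. This suggests a question: for which vtrees is low-rank minimization fixed-parameter tractable with respect to the width of the circuit?

We show that the answer is governed by the *Strahler number* $\sigma$ of the vtree, the height of the largest complete binary tree that embeds in it. For complete structured circuits of width $w$, a bottom-up algorithm runs in time $(g(w)^{\sigma}s)^{O(r)}$ on inputs of length $s$. For fixed rank, this gives fixed-parameter tractability whenever $\sigma=o(\log n)$, where $n$ is the number of variables. On the other side, assume the Exponential Time Hypothesis. Then no efficiently constructible sequence of vtrees with $\sigma=\Omega(\log n)$ admits such an algorithm, even for rank one.

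The algorithm itself is a standard one, and our contribution is its analysis. We bound the number of solutions that become optimal when a linear cost varies with $r$ parameters. For a layered graph of width $w$ and length $\ell$, the classical bound for one parameter is $\ell^{O(\log w)}$ [8, 9]. We obtain $g(w)^r\ell^{O(r)}$ for any number $r$ of parameters.

## 2 THE FRAMEWORK

We work with $n\ge 2$ Boolean variables and assignments $\mathbf x\in\{0,1\}^n$. Logarithms are in base 2. A subscript, as in $O_w(1)$, lists the quantities on which a hidden constant may depend.

**Definition 1.** For a constraint language $\mathcal L$ and a cost family $\mathcal F$, **MIN**$[\mathcal L,\mathcal F]$ is the following problem [12]:

- **Input:** a constraint $C\in\mathcal L$ and a cost function $f\in\mathcal F$;
- **Output:** a solution of $C$ of minimum cost, or $\bot$ if $C$ has no solution.

The input length $s$ includes all numbers, written in binary. A problem is *fixed-parameter tractable* (FPT) with respect to $w$ if it can be solved in time $h(w)s^{O(1)}$ for some function $h$. The *Exponential Time Hypothesis* (ETH) [11] asserts that, for some $\varepsilon_0>0$, 3-SAT on $\nu$ variables cannot be solved in time $2^{\varepsilon_0\nu}\mathrm{poly}(\nu)$.

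## 3 REPRESENTING HARD CONSTRAINTS

A *vtree* is a full binary tree whose leaves are the variables [17]. A *vtree sequence* $(T_n)$ contains one vtree with $n$ leaves for each $n$, constructible in time polynomial in $n$.

**Definition 2 (Strahler Number).** A leaf $v$ has $\sigma(v)=0$. If the children of $v$ have numbers $i$ and $j$, then $\sigma(v)=i+1$ when $i=j$, and $\sigma(v)=\max(i,j)$ otherwise. The number $\sigma(T)$ of a vtree is that of its root.

**Example 1.** We always have $1\le\sigma(T)\le\log n$. Right-linear vtrees attain the first bound, and complete binary trees the second. Replacing the leaves of a right-linear vtree by right-linear vtrees gives $\sigma\le2$, although the result may have $\Theta(n)$ decomposition nodes in the sense of [12].

We use complete structured circuits and their width, following [2].

**Definition 3 (Width).** A *complete* $\mathtt{DNNF}_T$ circuit has its or-nodes attached to the nodes of $T$, with the output at the root.

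- An or-node at a leaf $x$ is a disjunction of literals over $x$.
- An or-node at an internal node $v$ is a disjunction of and-nodes $N'\wedge N''$, where $N'$ and $N''$ are or-nodes at the left and right children of $v$.

The *width* is the largest number of or-nodes attached to one node of $T$.

All circuits below are complete. For an or-node $N$ at $v$, $\mathit{Sol}(N)$ is the set of its satisfying assignments to the variables below $v$. The language SDNNF is the union of $\mathtt{DNNF}_T$ over all $T$.

The circuit is an $\mathtt{SDD}_T$ if, in each or-node at an internal vtree node, the left conjuncts $N'$ are mutually exclusive and exhaustive [6]. An OBDD that tests every variable on every path, with at most $w\ge2$ nodes per variable, gives a circuit of width at most $w$ over a right-linear vtree.

## 4 REPRESENTING COST FUNCTIONS

**Definition 4 (Rank).** $\mathtt{RANK}_r$ is the family of costs
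$$f(\mathbf x)=\mathbf c\cdot\mathbf x+\varphi(A\mathbf x),$$
where $\mathbf c\in\mathbb Q^n$ and $A\in\mathbb Q^{r\times n}$ are given explicitly, and $\varphi:\mathbb R^r\to\mathbb R$ is concave and given by a polynomial-time value oracle. $\mathtt{QRANK}_r$ is the subfamily with $A\ge0$ and $\varphi(\mathbf y)=-\|\mathbf y\|^2$.

Up to an additive constant, $\mathtt{QRANK}_r$ is contained in the quadratic submodular family $\mathtt{SUB}_2$ of [12]. Our upper bounds hold for $\mathtt{RANK}_r$, and our lower bounds for $\mathtt{QRANK}_r$.

An assignment $\mathbf x$ defines the affine function $\lambda\mapsto\mathbf c\cdot\mathbf x+\lambda\cdot A\mathbf x$ on $\mathbb R^r$. Partial assignments are padded with zeros. The *envelope* $E_N$ of a satisfiable or-node is the minimum of these functions over $\mathit{Sol}(N)$. A *piece* of $E_N$ is an affine function that agrees with it on a nonempty open set. An envelope is the minimum of its pieces, and distinct pieces have distinct slopes.

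> **Algorithm 1: ENV**
>
> 1. **foreach** or-node $N$, children first, **do**
>    - **if** $N$ is at a leaf **then** $S_N\leftarrow\mathit{Sol}(N)$
>    - **else** $S_N\leftarrow\{\mathbf x'\mathbf x'' : N'\wedge N''\text{ is a child of }N,\ \mathbf x'\in S_{N'},\ \mathbf x''\in S_{N''}\}$
>    - keep in $S_N$ one assignment for each piece of the minimum of their affine functions
> 2. **return** a cheapest assignment stored at the output, or $\bot$ if there is none

**Proposition 1.** *If every envelope has at most $p$ pieces, then* ENV *solves* **MIN**$[\mathtt{SDNNF},\mathtt{RANK}_r]$ *in time polynomial in $s$ and $p$.*

**Proof** By induction, the minimum of the functions stored in $S_N$ is $E_N$. Among finitely many distinct affine functions, the pieces of their minimum are those that lie strictly below all others at some point. Linear programming decides this, which gives the running time.

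Let $\mathbf x^*$ be optimal, and let $\lambda$ be a supergradient of $\varphi$ at $A\mathbf x^*$. Some $\mathbf x$ stored at the output attains the envelope at $\lambda$. Then
$$f(\mathbf x)\le\mathbf c\cdot\mathbf x+\varphi(A\mathbf x^*)+\lambda\cdot(A\mathbf x-A\mathbf x^*)\le f(\mathbf x^*).\qquad\square$$

## 5 COMPLEXITY RESULTS

We first determine what cannot be expected. Sections 5.2 to 5.4 then bound the number of pieces.

### 5.1 Hardness with Respect to Rank and Width

**Proposition 2.** *For every vtree sequence,* **MIN**$[\mathtt{DNNF}_{T_n},\mathtt{QRANK}_r]$ *is* W[1]*-hard with respect to $r$, even for width 4. Under ETH, it cannot be solved in time $h(r)s^{o(r)}$.*

**Proof** Both statements hold for $r$-CLIQUE [4], from which we reduce. Take a loopless graph whose vertices are positive integers. For each pair $i<j$ in $\{1,\dots,r\}$, create a group with one variable per ordered pair $(u,u')$ of adjacent vertices. This variable *proposes* $u$ for $i$ and $u'$ for $j$. The constraint requires exactly one true variable per group.

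Let $(A\mathbf x)_i$ be the mean of the $r-1$ proposals for $i$. Let $\mathbf c\cdot\mathbf x$ be the sum over $i$ of the means of their squares. The cost is a sum of $r$ variances, so it can be zero exactly when there is an $r$-clique.

Place the groups consecutively along the leaves of $T_n$. The variables below a vtree node split at most two groups. It suffices to record whether each of these two parts contains zero or one true variable, so the width is at most 4. □

For the width, we use a gadget in which a single square forces many copies of a word to agree. A *digit* is an element of $\{0,\dots,B-1\}$, where $B\ge2$. Put $\eta_j=(6B)^{-j}$ and $\mathrm{val}(u_1\cdots u_j)=\sum_i u_i\eta_i$.

For $0\le\theta\le2\eta_{j+1}$, the gadget $G_j(\theta)$ is a complete binary tree of height $j$. A *run* with input digit $e$ has two numbers $a$ and $c$.

- For $j=0$, there is one run, with $a=\theta e$ and $c=a^2$. It is *regular* and *spells* the empty word.
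- For $j\ge1$, a run chooses a digit $u$, a run of $G_{j-1}(2\theta)$ with input $e$, and a run of $G_{j-1}(2\eta_j)$ with input $u$. If the subruns have numbers $(a_0,c_0)$ and $(a_1,c_1)$, then
$$a=\frac{a_0+a_1}2,\qquad c=\frac{c_0+c_1}2-(\theta e-\eta_ju)^2.$$
The run is regular if both subruns are regular and spell the same word $y$. It then spells $yu$.

For each input, every word of length $j$ is spelled by a regular run. The next proposition is proved in the Appendix.

**Proposition 3.** *A regular run of $G_j(\theta)$ with input $e$ and word $y$ has $a=\mathrm{val}(y)+\theta e$ and $c=a^2$. Every other run has $c-a^2\ge\eta_j^2$.*

**Theorem 1.** *Assume ETH, and let $(T_n)$ be a vtree sequence with $\sigma(T_n)\ge\delta\log n$ for some $\delta>0$ and all large $n$. There is $\varepsilon>0$ such that, for all large $w$,* **MIN**$[\mathtt{DNNF}_{T_n},\mathtt{QRANK}_1]$ *cannot be solved in time $O(s^{\varepsilon\log w})$ on circuits of width at most $w$. Moreover,* **MIN**$[\mathtt{SDD}_{T_n},\mathtt{QRANK}_1]$ *is not* FPT *with respect to the width.*

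**Proof** Let $B=2^b$ be the largest power of two with $(2B)^3\le w$. Take a 3-CNF formula with $\nu$ variables and $M=O(\nu^3)$ clauses. By repeating clauses, we may assume that $M$ is a power of two. Split the variables into $m=\lceil\nu/b\rceil$ groups of size at most $b$, so that a word of $m$ digits encodes a truth assignment.

*The constraint.* For each clause, take a copy of $G_m(0)$ with input 0. Join the copies by a complete binary tree.

Each edge of a copy, including the edge above its root, carries a state consisting of a digit and a bit. The digit is the input of the node below. The bit is 0 above a leaf. Above a node of height $j\ge1$, it is 1 exactly when a bit just below is 1, or the chosen digit, read as an assignment to group $j$, satisfies the clause. The bit above each copy must be 1. All other edges have a fixed state.

A *label* of a node is an allowed tuple of states on its incident edges. Introduce one Boolean variable per node and label. The constraint requires one label per node, with adjacent nodes agreeing on their common edge.

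*The cost.* Let $A\mathbf x$ and $\mathbf c\cdot\mathbf x$ be the means of $a$ and $c$ over the $M$ copies. Both are linear in $\mathbf x$, and $A\ge0$. The cost equals the mean of $c-a^2$ plus the variance of $a$. By Proposition 3, it is nonnegative, and it vanishes exactly when all runs are regular and spell the same word. Hence a solution of cost zero exists exactly when the formula is satisfiable.

*The vtree.* For each node $v$ of the construction, take any vtree $X_v$ on its at most $w$ variables. If $v$ has children with vtrees $T'$ and $T''$, give it the vtree $(X_v,(T',T''))$. Use one or-node per label at the nodes of $X_v$, one per pair of states at $(T',T'')$, and one per state at their parent. The width is at most $w$, and the height of the whole vtree is at most $H=2(m+\log M)+w$.

Any vtree of height at most $H$ can be obtained from any vtree with $\sigma\ge H$ by deleting leaves and suppressing unary nodes. Indeed, for $H\ge1$, a lowest node with $\sigma\ge H$ has two children with $\sigma=H-1$, and we recurse in them. We may therefore use $T_n$ with $n=\lceil2^{H/\delta}\rceil$. Unused variables are unconstrained and have cost zero, which does not increase the width.

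For fixed $w$, both $n$ and $s$ are at most $2^{2\nu/(\delta b)}\mathrm{poly}(\nu)$. For large $w$ we have $\log w\le4b$. An algorithm with time $O(s^{\varepsilon\log w})$ would thus solve 3-SAT in time
$$2^{(8\varepsilon/\delta+O(1/b))\nu}\,\mathrm{poly}(\nu),$$
where the term $O(1/b)$ accounts for building the instance. This contradicts ETH for small $\varepsilon$ and large $w$.

*SDD constraints.* The *signature* of an assignment at a vtree node is the set of or-nodes there that it satisfies. It is determined by the signatures at the two children. Create an or-node for every set $U$ of signatures. At an internal node, it has one and-node per possible left signature, which conjoins that signature with the set of right signatures leading into $U$. This gives an equivalent $\mathtt{SDD}_{T_n}$ of width at most $2^{2^w}$. An FPT algorithm for SDD would therefore contradict the first statement. □

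### 5.2 Partitions of the Parameter Space

A *partition* of an open convex set $K\subseteq\mathbb R^r$ is a finite family of disjoint nonempty open convex subsets, called *cells*, whose closures cover $K$. The *overlay* of several partitions consists of the nonempty intersections of one cell from each.

**Definition 5 (Depth).** The partition $\{K\}$ has depth 0. A partition has depth at most $d+1$ if it is obtained by overlaying two partitions of depth at most $d$, and then splitting each cell by at most one hyperplane. Different cells may use different hyperplanes.

Three rules follow by induction.

- **(R1)** The overlay of $m$ partitions of depth at most $d$ has depth at most $d+\lceil\log m\rceil$. In particular, cutting $K$ by $m$ hyperplanes gives depth at most $1+\lceil\log m\rceil$.
- **(R2)** Take a partition of depth at most $d$, and replace each cell by a partition of that cell of depth at most $d'$. The result has depth at most $d+d'$.
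- **(R3)** A $(\min,+)$ formula with fan-in two, depth $d$ and affine leaves is affine on each cell of some partition of depth at most $d$.

For (R2), use induction on $d'$ and the fact that two refinements of the same partition are overlaid cell by cell.

**Proposition 4.** *A partition of depth at most $d$ has at most $8^{rd}$ cells.*

**Proof** Let $p_d$ be the largest number of cells in an overlay of $r$ partitions of depth at most $d$. Then $p_0=1$. We claim that an overlay of $2r$ such partitions has at most $\binom{2r}{r}p_d$ cells.

Choose a point in every cell of this overlay. Replace each cell of the $2r$ partitions by the convex hull of the chosen points that it contains. An overlay cell now corresponds to $2r$ polytopes with nonempty intersection. Let $z$ be the point of this intersection nearest to the origin.

The polytopes and the open ball of radius $\|z\|$ around the origin have empty intersection. By Helly's theorem, some $r$ of the polytopes already have no common point in the ball. Thus $z$ is also the unique nearest point of their intersection. These $r$ polytopes determine $z$, and $z$ determines the overlay cell containing it. The claim follows.

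An overlay of $r$ partitions of depth at most $d+1$ arises from an overlay of $2r$ partitions of depth at most $d$ by cutting each cell with at most $r$ hyperplanes. Hence $p_{d+1}\le2^r\binom{2r}{r}p_d\le8^rp_d$. □

It remains to construct partitions of small depth. The depth bounds will not depend on $r$.

### 5.3 Shortest Paths in Layered Graphs

A *layered graph of width $w$* has levels $V_0,\dots,V_\ell$ of at most $w$ vertices each. Its $i$th *layer* consists of arcs from $V_{i-1}$ to $V_i$, without parallel arcs. Arc weights are continuous functions of $\lambda\in\mathbb R^r$. A *range* is an interval of at least two levels. A path *on* a range goes from its first level to its last.

**Definition 6 (Live Bundles).** A path is *optimal at $\lambda$* if it is strictly lighter than every other path with the same endpoints. A set of paths is *live in $K$* if all its members are optimal at one common $\lambda\in K$.

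A *$k$-bundle* is a set of $k$ vertex-disjoint paths on a range. Its weight is their total weight, and its *type* is the set of their pairs of endpoints. The set $K$ is *$k$-settled* on a range if at most one $k$-bundle of each type on that range is live in $K$.

There are at most $q=2^{w^2}$ types on a range. Liveness passes to subsets of paths and to restrictions to subranges. Being settled passes to subsets of $K$. At a point witnessing its liveness, a bundle is strictly lighter than every other bundle of its type.

Every set is $(w+1)$-settled. We will descend from $k=w+1$ to $k=1$. Put $L=w^4$.

**Proposition 5.** *Let $Y$ be a live set of paths on a range that is divided into consecutive subranges. Call a subrange* mixed *if two paths of $Y$ meet at some, but not all, of its levels. Fewer than $L$ subranges are mixed. On a union of consecutive unmixed subranges, any two paths of $Y$ coincide or are disjoint.*

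**Proof** Two paths optimal at the same point coincide between any two common vertices. Thus $|Y|\le w^2$, and the levels where two paths meet form an interval. Each pair makes at most two subranges mixed. The last statement holds because consecutive subranges share a level. □

In the next two propositions, a range is divided at certain levels, called *checkpoints*, into $t$ consecutive *blocks*. A *span* is a union of consecutive blocks. The set $K$ is open and convex, and all arc weights in the range are affine on $K$.

**Proposition 6.** *Suppose that each span carries at most $p$ distinguished $k$-bundles, called* atoms*, and that the restriction of an atom to a smaller span is an atom. Call a bundle $D$-*simple *if it can be cut into atoms at no more than $D$ checkpoints. Then $K$ has a partition of depth at most $4\log t+O_{w,p,D}(1)$ such that, in each cell, at most one $D$-simple bundle is live for each span and type.*

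**Proof** Let $I$ be a span of at most $2^h$ blocks, and let $\tau$ be a type. We build a $(\min,+)$ formula $F_D(I,\tau)$ of depth at most $2h+O_{w,p,D}(1)$. It computes the minimum weight in a family of $k$-bundles of type $\tau$ on $I$ that includes all the $D$-simple ones. Empty families are omitted.

For $D=0$, take the minimum over the atoms of type $\tau$.

For $D\ge1$, halve $I$ recursively. This gives a binary tree of spans, in which a span $J$ at distance $i$ from the root has at most $2^{h-i}$ blocks. For $J$ with halves $J_1,J_2$, let $M_J$ be the minimum of
$$\text{weight}(\alpha)+F_{D-1}(J_1,\tau_1)+F_{D-1}(J_2,\tau_2)+\text{weight}(\alpha').$$
Here $\alpha$ and $\alpha'$ are atoms on the parts of $I$ before and after $J$, omitted when those parts are empty. The minimum is over the $O_{w,p}(1)$ choices of $\alpha,\tau_1,\tau_2,\alpha'$ that concatenate to type $\tau$.

By induction on $D$, $M_J$ has depth at most $2(h-i)+O_{w,p,D}(1)$. Let $F_D(I,\tau)$ be the minimum of $F_0(I,\tau)$ and all $M_J$. Arrange this minimum along the tree of spans, with two gates per tree node. Then $M_J$ is at distance $2i+O(1)$ from the output, which gives the stated depth.

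Consider a $D$-simple bundle with at least one cut. Let $J$ be the smallest span of the tree having all cuts strictly inside it. Each half of $J$ has at most $D-1$ cuts strictly inside it, and the parts before and after $J$ are atoms. So the bundle is included in $M_J$.

Apply (R3) to each of the at most $qt^2$ formulas and overlay the results. On each cell, each family has a member that is lightest throughout the cell. No other member can be live there. □

We now come to the main step. Its point is that the coefficient of $\log t$ does not depend on $w$.

**Proposition 7.** *Let $1\le k\le w$. Suppose that $K$ is $k$-settled on every block and $(k+1)$-settled on every span. Then $K$ has a partition of depth at most $11\log t+\gamma(w)$ whose cells are $k$-settled on the whole range, where $\gamma(w)$ is a nonnegative integer depending only on $w$.*

**Proof** Define the atoms on a span to be the $k$-element subsets of the $(k+1)$-bundles on it that are live in $K$. On a single block, also include all $k$-bundles live in $K$. There are $O_w(1)$ atoms per span, and atoms are closed under restriction. Put $D_0=2L$ and $D_1=2L(D_0+2)$. We refine $K$ four times.

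*Step 1: listing simple bundles.* Apply Proposition 6 with $D=D_1$, and fix a resulting cell $K_1$. On each span, *list* the paths of the following bundles:

- the $D_1$-simple $k$-bundles live in $K_1$;
- the $(k+1)$-bundles live in $K$.

Only $O_w(1)$ paths are listed per span.

*Step 2: separating incompatible paths.* For a path $P$, let $U(P)$ be the open convex set of points of $K$ where $P$ is optimal. Let $Y$ be a set of paths listed on one span that is not live in $K$. The sets $U(P)$, for $P\in Y$, then have empty intersection.

Replace these sets one at a time by open half-spaces containing them, keeping their common intersection with $K$ empty. Each replacement is possible by separating two disjoint open convex sets. In degenerate cases, use the empty set or the whole space. After cutting along the boundaries of these half-spaces, every cell misses $U(P)$ for some $P\in Y$.

Cut $K_1$ in this way for all spans and all such $Y$. This takes $O_w(t^2)$ hyperplanes. Every resulting cell $K_2$ has the following property.

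> $(*)$ If some paths listed on a span are each individually live in $K_2$, then their set is live in $K$.

Fix $K_2$. Call a span *wide* if it carries a $(k+1)$-bundle that is live in $K$ and whose paths are individually live in $K_2$. Call it *narrow* otherwise. Every span contained in a wide span is wide.

*Claim.* On a wide span, every $k$-bundle $X$ live in $K_2$ is $D_0$-simple.

We use induction on the number of blocks. On one block, $X$ is an atom. Otherwise, remove the last block and apply the induction hypothesis. This shows that $X$ is $(D_0+1)$-simple, so its paths are listed.

Let $Y$ witness that the span is wide. By $(*)$, $X\cup Y$ is live in $K$. Apply Proposition 5 to $X\cup Y$ and the blocks, and cut at both ends of every mixed block. This makes at most $D_0$ cuts.

On a mixed block, $X$ is an atom. On each remaining part, some path of $Y$ coincides with none of the $k$ paths of $X$, and is therefore disjoint from all of them. It extends this part of $X$ to a $(k+1)$-bundle live in $K$. So this part is also an atom, and the claim follows.

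*Step 3: bottlenecks and a reference bundle.* Divide the range into *segments* from left to right, each time taking a shortest narrow span that starts at the current level. If none exists, the rest of the range is one final, wide segment.

Removing the last block of a segment leaves a wide span or nothing. By the claim, on a union of at most $2L$ consecutive segments, every $k$-bundle live in $K_2$ is $D_1$-simple. Hence there are at most $q$ such bundles on that union, and their paths are listed.

Group the narrow segments, from the left, into *windows* $W_1,\dots,W_m$ of $L$ segments each. At most $L$ segments remain. If $m\le1$, then $K_2$ is already $k$-settled on the whole range. The same holds if no $k$-bundle on the whole range is live in $K_2$. Assume neither is the case.

Consider all $k$-bundles on $W_i$ that are live in $K_2$. By $(*)$, the set of all their paths is live in $K$. By Proposition 5, some segment of $W_i$ is unmixed for this set. On that segment, distinct restrictions of these paths are disjoint. There cannot be $k+1$ distinct restrictions, since they would witness that the segment is wide.

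All these bundles therefore occupy the same $k$ vertices at the first level $z_i$ of that segment. Let $H_i$ be this set of vertices.

A *candidate* on $[z_i,z_{i+1}]$ is a $k$-bundle from $H_i$ to $H_{i+1}$ that is live in $K_2$. For each $i<m$, there are between 1 and $q$ candidates, and all are $D_1$-simple. Cut $K_2$ by at most $tq^2$ hyperplanes to compare their weights. In a resulting cell $K_3$, choose for each $i$ a candidate that is lightest throughout $K_3$. These concatenate to a $k$-bundle $Z$ on $[z_1,z_m]$.

*Step 4: few departures from $Z$.* Let $X$ be a $k$-bundle on the whole range whose paths are optimal at some $\lambda\in K_3$. It passes through every $H_i$, and its restriction to each $[z_i,z_{i+1}]$ is a candidate.

Name the paths of $X$ and of $Z$ by their vertices in $H_1$. At level $z_i$, match each path of $X$ with the path of $Z$ through the same vertex. This defines a permutation $\pi_i$ of $H_1$.

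Suppose that $\pi_i=\pi_j$ with $i<j$. Then $X$ and $Z$ have the same type on $[z_i,z_j]$. Summing the comparisons between candidates shows that $Z$ is at most as heavy as $X$ there at $\lambda$. Since the paths of $X$ are optimal at $\lambda$, we get $X=Z$ on $[z_i,z_j]$.

Start at $i=1$. Jump to the last index $j$ with $\pi_j=\pi_i$, advance to $j+1$ if $j<m$, and repeat. No permutation is encountered in two rounds. Thus $X$ on $[z_1,z_m]$ consists of at most $k!$ restrictions of $Z$ and at most $k!$ candidates. Its parts before $z_1$ and after $z_m$ are $D_1$-simple.

Add the restrictions of $Z$ to the atoms. Every $k$-bundle on the whole range that is live in $K_3$ is now $O_w(1)$-simple. A second application of Proposition 6 partitions $K_3$ into cells that are $k$-settled on the whole range.

Up to terms $O_w(1)$, the four steps have depths $4\log t$, $2\log t$, $\log t$ and $4\log t$. Rule (R2) completes the proof. □

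In a circuit, one layer may stand for a large subcircuit. We therefore give each layer a mass. Call the weights *generic* if no two distinct sets of arcs have equal total weight throughout a nonempty open set.

**Proposition 8.** *Consider a layered graph of width $w$ with generic weights. Let its layers have positive integer masses $m_i$ with sum $M$. Suppose that the weights of layer $i$ are affine on the cells of a partition of $\mathbb R^r$ of depth at most $d_0+14\log m_i$, where $d_0\ge0$. Then all finite distances from $V_0$ to $V_\ell$ are affine on the cells of a partition of depth at most*
$$d_0+14\log M+\beta(w),$$
*where $\beta$ depends only on $w$.*

**Proof** Put $R=2^{13+\gamma(w)}$. We prove the following for $1\le k\le w$ and $h\ge0$, by induction on $h+w-k$.

> Every range $I$ of mass at most $R^h$ admits a partition of $\mathbb R^r$ of depth at most $d_0+14(h+w+1-k)\log R$ whose cells are $k$-settled on $I$, and on whose cells the weights in $I$ are affine.

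If $I$ is a single layer, a bundle is determined by its type, so the given partition suffices. This includes the case $h=0$.

Otherwise, divide $I$ greedily into maximal blocks, each of which is a single layer or has mass at most $R^{h-1}$. Two consecutive blocks have total mass greater than $R^{h-1}$, so there are fewer than $2R$ blocks.

For each block, take a partition for $k$. For each span, take a partition for $k+1$, which is trivial if $k=w$. By induction and the single-layer case, all of them have depth at most $d_0+14(h+w-k)\log R$.

Overlay these at most $4R^2$ partitions and apply Proposition 7 in every cell. The depth increases by at most
$$(2\log R+2)+11\log(2R)+\gamma(w)=14\log R.$$
This completes the induction.

Now take $k=1$ and $h=\lceil\log M/\log R\rceil$, and put $\beta(w)=14(w+1)\log R$. By genericity, shortest paths are unique on a dense subset of each cell. For given endpoints, at most one path is live in the cell. By continuity, its weight is the distance throughout the cell. □

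**Corollary 1.** *In a layered graph of width $w$ and length $\ell$ with weights affine in $r$ parameters, the distance from a vertex of $V_0$ to a vertex of $V_\ell$ has at most $(8^{\beta(w)}\ell^{42})^r$ pieces.*

**Proof** Add small generic constants to the weights. Each original piece lies strictly below all other path functions on some open set. If the constants are small enough, its slope is therefore still the slope of a piece, so the number of pieces does not decrease. Apply Proposition 8 with unit masses and $d_0=0$, and then Proposition 4. □

### 5.4 Low-Rank Minimization under SDNNF

**Theorem 2.** *There is a computable function $g$ such that, in a complete $\mathtt{DNNF}_T$ circuit of width $w$, every envelope has at most*
$$\big(g(w)^{\sigma(T)}\,n^{42}\big)^r$$
*pieces. Consequently,* ENV *solves* **MIN**$[\mathtt{DNNF}_T,\mathtt{RANK}_r]$ *in time $(g(w)^{\sigma(T)}s)^{O(r)}$, with an absolute constant in the exponent.*

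**Proof** Remove unsatisfiable nodes. The envelopes are computed by reading or-nodes as minima and and-nodes as sums. Add a small generic constant on every wire from an or-node to one of its children. As in Corollary 1, this does not decrease the number of pieces of any envelope.

Put $\beta'=\beta(w)+1+\lceil2\log w\rceil$. For a vtree node $v$ with $n_v$ leaves, we claim that all envelopes at $v$ are affine on the cells of a partition of depth at most
$$1+\sigma(v)\beta'+14\log n_v.\tag{1}$$
We use induction on $\sigma(v)$. At a leaf, each envelope is affine or is the minimum of two affine functions. After merging identical or-nodes before the perturbation, only $x\vee\bar x$ is of the second kind, so one hyperplane suffices.

For an internal node $v$, descend to a leaf, always choosing a child of largest Strahler number. Call this path the *spine*. Each subtree hanging from it has Strahler number less than $\sigma(v)$, and so does its final leaf.

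Build a layered graph by reading the spine upwards. The level $V_0$ is a single source, and the other levels are the sets of or-nodes at the spine nodes.

- The source has an arc of weight $E_N$ to each or-node $N$ at the final leaf. This layer has mass 1.
- Consider consecutive spine nodes, and let $u$ be the other child of the upper one. There is an arc from $N'$ to $N$ if $N$ has a child conjoining $N'$ with an or-node $N''$ at $u$. Its weight is the minimum, over these children, of $E_{N''}$ plus the constant on the wire. This layer has mass $n_u$.

The masses sum to $n_v$, and the distances from the source to the last level are the envelopes at $v$. The weights are generic. Indeed, each affine function occurring in an arc weight contains a wire constant that occurs in no other arc weight, so only finitely many linear relations among the constants have to be avoided.

For each hanging subtree $u$, take the partition given by induction. In each cell, compare the envelopes at $u$, shifted by the relevant wire constants. This takes at most $w^4$ hyperplanes, since the layer has at most $w^2$ arcs, each a minimum of at most $w$ terms. To cover this cost, enlarge $\beta'$ to $\beta(w)+1+\lceil4\log w\rceil$; this is the value used in (1).

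The weights of the layer are then affine on a partition of depth at most $d_0+14\log n_u$, where
$$d_0=1+(\sigma(v)-1)\beta'+1+\lceil4\log w\rceil.$$
The first layer satisfies the same bound with mass 1. Proposition 8 gives (1).

Proposition 4 now gives the bound on pieces, with $g(w)=8^{\beta'+1}$. Proposition 1 gives the running time. □

**Corollary 2.** *If $\sigma(T_n)=o(\log n)$, then* **MIN**$[\mathtt{DNNF}_{T_n},\mathtt{RANK}_r]$ *can be solved in time $h(w)^rs^{O(r)}$ for some function $h$. For every fixed $r$, it is* FPT *with respect to the width. In particular, this holds for* OBDD *constraints.*

**Proof** For each $w$, we have $g(w)^{\sigma(T_n)}\le n$ for all but finitely many $n$. The remaining values are bounded by a function of $w$. Apply Theorem 2. □

## 6 DISCUSSION

Table 1 summarizes the results. Under ETH, they give a dichotomy for all vtree sequences along which $\sigma(T_n)/\log n$ converges. Fixed-rank minimization is FPT with respect to the width exactly when the limit is zero.

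| Vtrees | Running time of ENV | FPT in $w$ for fixed $r$? |
|---|---|---|
| Right-linear (OBDD) | $h(w)^r s^{O(r)}$ | Yes |
| $\sigma=o(\log n)$ | $h(w)^r s^{O(r)}$ | Yes |
| $\sigma=\Omega(\log n)$ | $s^{O_w(r)}$ | No under ETH, even for SDD and $r=1$ |

Table 1: Minimization of rank-$r$ costs under complete structured circuits of width $w$.

**Related Work.** The FPT results of [12] restrict the scopes of the potentials and allow a general submodular function on each scope. Ours restrict the rank and allow arbitrary scopes, so the two sets of results are incomparable. Minimizing a concave objective by enumerating parametric optima is a standard approach; see Nikolova et al. [15]. Algorithm ENV is a form of the polytope propagation of Pachter and Sturmfels [16].

The closest work concerns parametric shortest paths. For one parameter and $n$ vertices, Gusfield [9] proved an upper bound of $n^{O(\log n)}$ pieces. Carstensen [3] and Mulmuley and Shah [14] proved matching lower bounds. Our gadget follows their idea of adding one digit per recursive level. It places the recursion on a tree and makes all regular runs lie on one parabola.

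For layered graphs, Gusfield's argument gives $\ell^{O(\log w)}$ pieces. Gajjar and Radhakrishnan [8] showed that the non-alternation property behind this argument permits sequences of $\ell^{\log w}$ paths, so it cannot yield Corollary 1. They also studied narrow grids, and gave a quasi-polynomial bound for two affine parameters in general graphs. Barth, Funke and Proissl [1] obtained quasi-polynomial bounds for any fixed number of parameters. Hrubeš and Yehudayoff [10] studied the one-parameter question for monotone formulas and circuits. We know of no published bound that has an exponent independent of the width for all ranks, or that depends on the Strahler number as Theorem 2 does.

Several ingredients are familiar. Proposition 5 is the usual consistency property of unique shortest paths, used for example in [5]. Counting cells through extreme points determined by few constraints is standard in discrete geometry [13]. The signature construction in Theorem 1 is the subset construction, also used in [2].

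**Perspectives.** The function $g$ is very large, and we have not optimized the constant 42. For fixed $r$, the constraint $\top$ already has $\Theta(n^r)$ pieces with generic data. It would be interesting to know whether $n^{r+o(1)}$ is an upper bound when the width and the Strahler number are fixed. Our results also suggest testing whether a compiler benefits from accepting a larger width in exchange for a smaller Strahler number.

## APPENDIX

**Proof (of Proposition 3)** We use induction on $j$. The case $j=0$ is immediate. For $j\ge1$, both subgadgets have admissible parameters, since $2\theta\le4\eta_{j+1}\le2\eta_j$. Write $\Delta=c-a^2$, and let $\Delta_0,\Delta_1\ge0$ be the corresponding numbers of the subruns. Then
$$\Delta=\frac{\Delta_0+\Delta_1}{2}+\Big(\frac{a_0-a_1}{2}\Big)^2-(\theta e-\eta_ju)^2.$$

If both subruns are regular and spell $y$, then $a_0=\mathrm{val}(y)+2\theta e$ and $a_1=\mathrm{val}(y)+2\eta_ju$. Hence $\Delta=0$ and $a=\mathrm{val}(yu)+\theta e$.

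For the other cases, note that $|\theta e-\eta_ju|\le B\eta_j$ and $\eta_{j-1}=6B\eta_j$. If a subrun is not regular, then
$$\Delta\ge\eta_{j-1}^2/2-B^2\eta_j^2=17B^2\eta_j^2.$$
If both are regular but spell different words, the values of these words differ by at least $\eta_{j-1}$. Hence $|a_0-a_1|\ge4B\eta_j$, and $\Delta\ge3B^2\eta_j^2$. In both cases, $\Delta\ge\eta_j^2$. □
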